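# Factored DRO with Independent Feature Shifts: An Approximation Scheme with Optimal Exponent under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored distributionally robust optimization (DRO) gives separate KL radii to the contexts and rewards of a contextual bandit. If the factoring continues, so that each of $H$ independent context features shifts on its own, finding the worst case becomes a nonconvex problem. We solve it globally for every bounded reward function that can be evaluated. We assume finite-valued features, known nominal marginals, and a convex set of shifted marginals that admits linear optimization and has total KL radius $\delta$. Frank–Wolfe steps, started at the empirical marginals of a few random contexts, find an $\varepsilon$-optimal shift with probability $\exp(-O(1+\delta^2/\varepsilon^2))$. This bound is independent of the number of features, their alphabets and their smallest probabilities. Restarting gives policy evaluation, and learning over mixtures of a finite policy class, in time $\exp(O(\delta^2/\varepsilon^2))$ times a polynomial. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), the exponent is optimal up to a constant. For fixed $\delta$ and $\varepsilon$, no reward shift, and a known logging policy with overlap, we also learn from polynomially many logged samples with no reward model.

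## 1 Introduction

A policy learned in one city or hospital is often deployed in another. DRO prepares for this by optimizing the worst case over a set of deployment distributions. It is most useful when that set excludes shifts that cannot occur. Mu et al. [2022] observed that one KL ball around the joint law of contexts and rewards can be too conservative, and that with binary rewards it can return the non-robust policy. Their Factored-DRO uses one radius for contexts and another for rewards. They single out independent shifts as the setting where this should help most.

The same reasoning applies inside the context, which has many features that may drift for unrelated reasons. One ball around the context distribution lets the adversary create arbitrary dependence among them. For example, take $H$ fair bits and let the reward indicate even parity. A ball of radius $\log 2$ drives the value to zero. Independent shifts that share this radius equally leave it at $1/2-o(1)$.

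The obstacle is computation. Product distributions do not form a convex set, so the scalar dual behind Factored-DRO no longer gives the worst case. The objective is a polynomial of degree $H$ in the marginals, and a local minimum can overstate the robustness of a policy.

We show that the exponential part of the cost depends only on the size of the shift relative to the accuracy. Under the assumptions of Section 3, our contributions are:

- **Global evaluation and learning.** We find an $\varepsilon$-optimal worst case in time $\exp(O(\delta^2/\varepsilon^2))$ times a polynomial (Theorem 1). The bounded reward needs no smoothness, sparsity or low degree. The same bound holds for learning the best mixture of finitely many policies (Theorem 2).
- **A matching lower bound.** Under randomized Gap-ETH, the exponent $\delta^2/\varepsilon^2$ is necessary for both tasks (Theorem 3).
- **Learning from logged data.** When only the features shift, polynomially many logged samples suffice for fixed $\delta$ and $\varepsilon$, even though most contexts are never observed (Theorem 4).

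## 2 Related Work

**Robust contextual bandits.** Si et al. [2020] study joint KL shifts. Mu et al. [2022] separate context and reward shifts. Their guarantee needs a sample size above the inverse squared probability of the rarest context–action pair, which is exponential in $H$. Wang et al. [2025] treat reward shift for general contexts under rate conditions on nuisance estimates. Luong et al. [2026] give minimax rates for factored optimal transport sets. None of these works requires the features to stay independent.

**Shifts that preserve structure.** The closest work is on robust simulation and on shifts of causal mechanisms. Lam [2016] expands the worst case for i.i.d. inputs as the KL radius tends to zero. Ghosh and Lam [2019] apply stochastic Frank–Wolfe to independent input distributions and obtain local guarantees. Thams et al. [2022] optimize a second-order approximation of the loss under parametric mechanism shifts. Blanchet et al. [2023] give statistical guarantees for factored MDPs with a KL radius per factor. For credal networks, Mauá et al. [2012] give an approximation scheme when treewidth and alphabets are bounded. We know of no earlier polynomial-time scheme that attains any fixed accuracy at a fixed radius for arbitrary bounded rewards.

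**Sources of the techniques.** Guessing a few samples from an optimal solution is a classical method for dense constraint problems and bilinear optimization [Arora et al., 1999, Mathieu and Schudy, 2008, Barman, 2015]. Our path is a variant of continuous greedy [Călinescu et al., 2011]. The main estimate bounds a quantity akin to the gradient complexity of Eldan [2018]. It combines a PAC-Bayes argument [McAllester, 1999], the averaging device of Hoeffding [1963], and forward and backward martingales in the spirit of Lyons and Zheng [1988]. The lower bound uses the birthday scaling of Aaronson et al. [2014]. Theorems 2 and 4 combine Theorem 1 with multiplicative weights [Freund and Schapire, 1999] and low-degree estimation [Linial et al., 1993].

## 3 Setting

A context is $X=(X_1,\dots,X_H)$, actions lie in a finite set $\mathcal A$, and rewards lie in $[0,1]$. We identify a tuple $w=(w_1,\dots,w_H)$ of marginals with the product law it defines.

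**Assumption 1 (Features).** Each feature takes at most $b$ values, where $b\ge2$. The nominal context law is a known product $P=(P_1,\dots,P_H)$. Values of probability zero are discarded.

**Assumption 2 (Shifts).** The deployment marginals lie in a nonempty compact convex set $\Theta$ of tuples. For a known $\delta>0$,

$$\sum_{h=1}^H D_{kl}(\theta_h\|P_h)\le\delta\qquad\text{for all }\theta\in\Theta. \tag{1}$$

Given a linear function and a tolerance, an oracle returns a point of $\Theta$ that minimizes the function to that tolerance.

The main example gives feature $h$ its own KL ball of radius $\delta_h$, with $\delta=\sum_h\delta_h$. The oracle then solves $H$ scalar convex problems [Hu and Hong, 2013]. Appendix A.2 covers Bayesian networks and repeated inputs.

We handle reward shift as Mu et al. [2022] do. Let $Q_{x,a}$ be the smallest mean reward among laws within KL radius $\delta_c$ of the nominal reward law at $(x,a)$. The robust value of a policy is

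$$V(\pi)=\min_{\theta\in\Theta}\mathbb E_{X\sim\theta}[f_\pi(X)],\qquad f_\pi(x)=\sum_{a\in\mathcal A}\pi(a|x)Q_{x,a}. \tag{2}$$

With one feature and a KL ball, this is the Factored-DRO objective.

**Assumption 3 (Rewards).** The function $f_\pi$ can be evaluated at any context.

This corresponds to having completed the reward step of Factored-DRO. A uniform error in $Q$ changes every value by at most that error. Theorem 4 drops Assumption 3.

Running times count arithmetic operations, random draws, evaluations of policies and rewards, and oracle calls. Throughout, $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$, and $C$ denotes an absolute constant.

## 4 Policy Evaluation and Learning

### 4.1 Policy Evaluation

Fix a function $f$ with values in $[0,1]$. Write $F(w)=\mathbb E_{X\sim w}f(X)$ and $V_f=\min_{\theta\in\Theta}F(\theta)$.

One *restart* draws $2m$ contexts from $P$, where $m=\lceil4096\,\delta/\varepsilon^2\rceil$. Let $z$ be their tuple of empirical marginals. Starting from $w^0=z$, it performs $T$ steps:

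$$\theta^j\approx\arg\min_{\theta\in\Theta}\langle\nabla F(w^j),\theta\rangle,\qquad w^{j+1}=w^j+\frac{\theta^j-z}{T}. \tag{3}$$

The starting point is usually far outside $\Theta$. The endpoint is the average of the $\theta^j$, so it lies in $\Theta$. Algorithm 1 in Appendix A.1 keeps the best of many restarts.

**Theorem 1 (Global policy evaluation).** *Let Assumptions 1 and 2 hold, and let $f$ be any function into $[0,1]$ that can be evaluated. One restart returns $\theta\in\Theta$ with $F(\theta)\le V_f+\varepsilon/2$ with probability at least $\exp(-C(1+\delta^2/\varepsilon^2))$.*

*With probability at least $1-\beta$, Algorithm 1 returns $\hat\theta\in\Theta$ and $\hat V$ such that $F(\hat\theta)\le V_f+\varepsilon$ and $|\hat V-V_f|\le\varepsilon$. Its running time is*

$$\exp(C\delta^2/\varepsilon^2)\cdot\mathrm{poly}(H,b,1/\varepsilon,\log(1/\beta)). \tag{4}$$

The exponential factor is polynomial in $H$ whenever $\delta/\varepsilon=O(\sqrt{\log H})$.

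For the idea of the proof, suppose the $2m$ contexts came from a minimizer $\theta^*$. Then $F(z)$ would have mean $V_f$. Each step does at least as well, to first order, as moving in the direction $\theta^*-z$, which is sampling noise. The difficulty is that the iterates depend on this noise. We bound its effect uniformly over $\Theta$, and the total is $O(\sqrt{\delta/m})$. Drawing the contexts from $P$ instead costs a factor $e^{-O(1+m\delta)}$ in probability.

### 4.2 Policy Learning

Let $\Pi$ be a finite class of policies and $\mathrm{conv}(\Pi)$ the set of their mixtures. The policies may ignore features that are unavailable at deployment.

**Theorem 2 (Global policy learning).** *Under Assumptions 1–3, an algorithm returns $\hat\pi\in\mathrm{conv}(\Pi)$ such that, with probability at least $1-\beta$,*

$$V(\hat\pi)\ge\max_{\pi\in\mathrm{conv}(\Pi)}V(\pi)-\varepsilon. \tag{5}$$

*Its running time is (4) times a polynomial in $|\Pi|$.*

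### 4.3 Optimality of the Exponent

**Theorem 3 (Matching lower bound).** *Assume randomized Gap-ETH. There are constants $c,\varepsilon_0>0$ such that no algorithm with running time $\exp(c\delta^2/\varepsilon^2)\,\mathrm{poly}(H,1/\varepsilon)$ estimates $V_f$ within $\varepsilon$ with probability $2/3$ on every instance.*

*This holds for fair binary features, KL balls of equal radius $\delta/H$, and explicit rewards computable in polynomial time. It remains true if $\delta$ is fixed at any positive rational value, or if $\varepsilon$ is fixed at any rational value in $(0,\varepsilon_0]$. The same statements hold for achieving (5) with $|\Pi|=2$.*

### 4.4 Learning from Logged Data

Now suppose that the rewards are known only through i.i.d. records $(X_i,A_i,R_i)$, with $X_i\sim P$ and $A_i\sim\pi_0(\cdot|X_i)$.

**Theorem 4 (Learning without a reward model).** *Let Assumptions 1 and 2 hold with $\delta_c=0$. Suppose $\pi_0$ is known and $\pi_0(a|x)\ge1/\kappa$ everywhere. For arbitrary reward laws on $[0,1]$, guarantee (5) can be achieved with probability at least $1-\beta$ from*

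$$n=\left\lceil\kappa^2(Hb)^{C(1+\delta)^2/\varepsilon^3}\log(2|\Pi|/\beta)\right\rceil$$

*records, in time polynomial in $n$ and $|\Pi|$.*

## 5 Discussion

Independent feature shifts make Factored-DRO nonconvex, but the number of restarts needed to find the global worst case is bounded independently of the dimension. Under Gap-ETH, no other method has a smaller exponent by more than a constant factor.

Our constants are conservative, and we report no experiments. The nominal law and its independence structure must be known. The learning algorithm lists the policies in $\Pi$. We do not claim that the sample size in Theorem 4 is optimal.

## A Algorithm and Additional Details

### A.1 Complete Algorithm

Algorithm 1: Frank–Wolfe from sampled contexts

```
Data: f, P, Θ, δ (total KL radius), ε (accuracy), β (failure probability)
Result: shift θ̂, value V̂
1  m ← ⌈4096 δ/ε²⌉;  T ← ⌈16 H²/ε⌉;  n₀ ← ⌈(64H/ε)² log(2Hb)⌉
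2  repeat ⌈4 exp(4mδ) log(2/β)⌉ times
3      Draw 2m contexts from P;  z ← their empirical marginals;  w ← z
4      for j = 0, ..., T−1 do
5          Draw n₀ contexts from the product law w
6          ĝ[h,u] ← average of f over them, with feature h set to u
7          θ ← a minimizer of ⟨ĝ, ·⟩ over Θ, to tolerance ε/32
8          w ← w + (θ − z)/T
9      Store w
10 Estimate F at every stored point within ε/4, using fresh samples
   and total failure probability at most β/2
11 Return the point with the lowest estimate, and that estimate
```

### A.2 Additional Discussion: Dependent and Repeated Features

**Bayesian networks.** Suppose the context follows a known finite-valued Bayesian network, and each row of each conditional probability table shifts in its own KL ball. For every node $j$ and parent configuration $c$, introduce an independent variable $U_{j,c}$ with the law of that row. In topological order, set $X_j=U_{j,c}$, where $c$ is the realized parent configuration.

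For every choice of rows, this generates the corresponding network law. Theorems 1 and 2 therefore apply with the $U_{j,c}$ as features, whatever the treewidth. Here $\delta$ sums the radii of all table rows, so it can exceed the KL divergence between the network laws.

**Repeated inputs.** Requiring several features to share one shifted marginal is a linear constraint on $\theta$. The oracle adds their coefficient vectors and optimizes over one ball. Theorem 1 thus also covers finite-valued i.i.d. inputs as in Lam [2016] and Ghosh and Lam [2019], with the radius counted once per copy.

## B Proofs

We write $e_x$ for the tuple of point masses at $x$. A feature value in place of a marginal denotes the point mass at that value. Mixtures of tuples are taken coordinate by coordinate.

### B.1 Derivatives of the Objective

The function $F$ is affine in each marginal. So if $w$ is random with independent coordinates, then $\mathbb EF(w)=F(\mathbb Ew)$. The same holds for any function that is affine in each marginal. The gradient has entries $\nabla_{h,u}F(w)=F(w_{-h},u)\in[0,1]$.

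**Lemma 1 (Linearization).** *If $w_h$ and $w'_h$ are within total variation distance $r$ for every $h$, then*

$$|F(w')-F(w)-\langle\nabla F(w),w'-w\rangle|\le H^2r^2.$$

*Proof.* Changing one marginal at a time gives

$$F(w')-F(w)=\sum_h\langle\nabla_hF(w'_{<h},w_{\ge h}),\,w'_h-w_h\rangle.$$

Each entry of the $h$-th gradient is within $(h-1)r$ of its value at $w$. Since $\|w'_h-w_h\|_1\le2r$, the total error is at most $H(H-1)r^2$. □

### B.2 Useful Results From Prior Work

**Lemma 2 (Change of measure; see Boucheron et al. [2013]).** *For laws $\mu,\nu$, a bounded function $Y$, a number $\lambda>0$ and an event $E$,*

$$\mathbb E_\mu Y\le\frac{D_{kl}(\mu\|\nu)+\log\mathbb E_\nu e^{\lambda Y}}{\lambda},\qquad \mu(E)\log\frac1{\nu(E)}\le D_{kl}(\mu\|\nu)+\log2.$$

The next statement is a form of the variance drop lemma of Madiman and Barron [2007]. We include its proof.

**Lemma 3 (Variance drop).** *Fix a context $y$ and $s\in(0,1]$, and put $g(x)=F(se_x+(1-s)e_y)$. Changing one feature changes $g$ by at most $s$. Under every product law, $\mathrm{Var}(g)\le s/4$.*

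*Proof.* Let $J$ contain each index independently with probability $s$, and put $f_J(x)=f(x_J,y_{J^c})$. Then $g=\mathbb E_Jf_J$, which gives the first claim.

Take the orthogonal Hoeffding decomposition $f_J=\sum_{K\subseteq J}f_{J,K}$ under the product law. The $K$-component of $g$ is $g_K=\mathbb E_J[\mathbb 1\{K\subseteq J\}f_{J,K}]$. Cauchy–Schwarz gives

$$\|g_K\|_2^2\le s^{|K|}\,\mathbb E_J\big[\mathbb 1\{K\subseteq J\}\|f_{J,K}\|_2^2\big].$$

Summing over $K\ne\emptyset$ yields $\mathrm{Var}(g)\le s\,\mathbb E_J\mathrm{Var}(f_J)\le s/4$. □

We use two standard algorithms:

- **Multiplicative weights.** Over $J$ rounds with payoffs in $[0,1]$, its average regret against every mixture of $|\Pi|$ experts is at most $\sqrt{\log|\Pi|/(2J)}$ [Cesa-Bianchi and Lugosi, 2006].
- **Median of means.** From $n\ge C\log(1/\beta)$ samples of variance at most $\sigma^2$, it estimates the mean within $C\sigma\sqrt{\log(1/\beta)/n}$ with probability $1-\beta$ [Lugosi and Mendelson, 2019].

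Randomized Gap-ETH [Dinur, 2016, Manurangsi and Raghavendra, 2017] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that randomized algorithms need time $2^{\Omega(N)}$ to distinguish satisfiable formulas from those in which every assignment violates some fixed positive fraction of the clauses. The linear-size, gap-preserving reductions of Papadimitriou and Yannakakis [1991] give the following standard consequence.

**Lemma 4 (Sparse Max-Cut).** *Under randomized Gap-ETH, there are constants $d\in\mathbb N$, $\eta\in(0,1)$ and $c_0>0$ with the following property. No randomized algorithm running in time $O(e^{c_0M})$ estimates the maximum cut within $\eta M$, with probability $2/3$, on all loopless multigraphs with $M$ edges and degree at most $d$.*

### B.3 Uniform Control of the Sampling Noise

We bound the noise for two sampled contexts, then for $2m$ contexts, and then uniformly over $\Theta$.

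Fix a product law $\mu$, a context $y$ and $s\in(0,1]$. With $g$ as in Lemma 3, define

$$G(w)=\mathbb E_{x\sim w}g(x)=F(sw+(1-s)e_y),$$

$$Y_y(w)=\sum_h\big[G(w_{-h},\mu_h)-G(w)\big]=s\,\big\langle\nabla F(sw+(1-s)e_y),\,\mu-w\big\rangle. \tag{6}$$

The function $Y_y$ is affine in each marginal of $w$.

**Lemma 5 (Two contexts).** *Let $X,X'$ be independent draws from $\mu$, and let $w=(e_X+e_{X'})/2$. For $|\lambda|\le1/(4\sqrt s)$,*

$$\mathbb E\,e^{\lambda Y_y(w)}\le e^{4\lambda^2s}.$$

*Proof.* Define

$$\phi_h(u)=G(X_{<h},u,w_{>h}),\qquad d_h=\phi_h(X_h)-\phi_h(X'_h),$$

$$N=\sum_h\big[\mathbb E_{u\sim\mu_h}\phi_h(u)-\phi_h(X'_h)\big],\qquad S=\sum_hd_h^2.$$

The tuple $w$ records the unordered pairs $\{X_h,X'_h\}$. Given $w$, their orders are independent and uniform. In particular, $X_{<h}\sim w_{<h}$ and $X'_h\sim w_h$ independently. Hence

$$\mathbb E[N\mid w]=Y_y(w). \tag{7}$$

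We control $N$ and $S$ with two different filtrations.

*Backward filtration.* Condition on all of $X$, and reveal $X'_H,X'_{H-1},\dots,X'_1$ in that order. The function $\phi_h$ is determined by $(X,X'_{>h})$, so

$$N=\sum_h\big(d_h-\mathbb E[d_h\mid X,X'_{>h}]\big).$$

Lemma 3 gives $|d_h|\le s$. As in Fan et al. [2015], we use a pointwise exponential inequality, here $e^{a-a^2}\le1+a$ for $|a|\le1/2$. For $|t|s\le1/2$ it gives

$$\mathbb E\big[e^{td_h-t^2d_h^2}\mid X,X'_{>h}\big]\le\exp\big(t\,\mathbb E[d_h\mid X,X'_{>h}]\big).$$

Iterating over $h$,

$$\mathbb E\,e^{tN-t^2S}\le1. \tag{8}$$

*Forward filtration.* Let $\mathcal F_h=\sigma(w,X_{\le h})$. Then

$$\mathbb E[g(X)\mid\mathcal F_h]=\phi_h(X_h),\qquad \mathbb E[g(X)\mid\mathcal F_{h-1}]=\tfrac12\big(\phi_h(X_h)+\phi_h(X'_h)\big).$$

So the $d_h/2$ are the martingale increments of $g(X)$. Given $\mathcal F_{h-1}$, the law of $X$ is a product law. Lemma 3 therefore gives

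$$\mathbb E\Big[\sum_{i\ge h}d_i^2\,\Big|\,\mathcal F_{h-1}\Big]=4\,\mathrm{Var}(g(X)\mid\mathcal F_{h-1})\le s. \tag{9}$$

Moreover, $d_h^2$ is $\mathcal F_{h-1}$-measurable, because swapping $X_h$ and $X'_h$ only changes the sign of $d_h$. We can now use the moment argument of Khasminskii's lemma. For every integer $p\ge1$,

$$\mathbb ES^p\le p!\sum_{h_1\le\dots\le h_p}\mathbb E\big[d_{h_1}^2\cdots d_{h_p}^2\big]\le p!\,s^p.$$

For the last inequality, condition on $\mathcal F_{h_{p-1}-1}$, sum over $h_p$ using (9), and repeat. Consequently

$$\mathbb E\,e^{aS}\le\frac1{1-as}\qquad\text{for }0\le a<1/s. \tag{10}$$

*Combining the bounds.* The condition on $\lambda$ gives $|2\lambda|s\le1/2$ and $4\lambda^2s\le1/4$. By (7), Jensen's inequality, Cauchy–Schwarz, (8) and (10),

$$\mathbb Ee^{\lambda Y_y(w)}\le\mathbb Ee^{\lambda N}\le\big(\mathbb Ee^{2\lambda N-4\lambda^2S}\big)^{1/2}\big(\mathbb Ee^{4\lambda^2S}\big)^{1/2}\le(1-4\lambda^2s)^{-1/2}\le e^{4\lambda^2s}.\qquad\square$$

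**Lemma 6 (Many contexts).** *Let $z$ be the empirical marginals of $2m$ independent draws from $\mu$. For $|\lambda|\le m/(4\sqrt s)$,*

$$\mathbb E\,e^{\lambda Y_y(z)}\le e^{4\lambda^2s/m}.$$

*Proof.* Arrange the draws as the rows of an array $Z$. Permute each column independently and uniformly. Since $\mu$ is a product law, the new rows are again independent draws from $\mu$. Pair consecutive rows, and let $w^{(1)},\dots,w^{(m)}$ be the empirical marginals of the pairs. These are independent copies of the tuple in Lemma 5.

Given $Z$, each $w^{(i)}$ has independent coordinates and mean $z$. Because $Y_y$ is affine in each marginal,

$$Y_y(z)=\mathbb E\Big[\frac1m\sum_{i=1}^mY_y(w^{(i)})\,\Big|\,Z\Big].$$

Jensen's inequality and Lemma 5, applied with $\lambda/m$, give the result. □

**Lemma 7 (Uniform bound).** *Let $z$ be as in Lemma 6, with $m\ge4\delta$. For every $s\in(0,1]$,*

$$\mathbb E\sup_{\theta\in\Theta}\big\langle\nabla F(sz+(1-s)\theta),\,\mu-z\big\rangle\le4\sqrt{\frac{\delta}{ms}}.$$

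*Proof.* Each entry of $\nabla F$ is affine in each marginal. By (6), the inner product therefore equals $s^{-1}\mathbb E_{y\sim\theta}Y_y(z)$. By (1), the product laws satisfy $D_{kl}(\theta\|P)\le\delta$. For every realization of $z$, Lemma 2 gives

$$\sup_{\theta\in\Theta}\mathbb E_{y\sim\theta}Y_y(z)\le\frac{\delta+\log\mathbb E_{y\sim P}\,e^{\lambda Y_y(z)}}{\lambda}.$$

Take $\lambda=\frac12\sqrt{\delta m/s}$, which is at most $m/(4\sqrt s)$. By Jensen's inequality and Lemma 6, the right side has expectation at most

$$\frac\delta\lambda+\frac{4\lambda s}{m}=4\sqrt{\frac{\delta s}{m}}.$$

Dividing by $s$ completes the proof. □

### B.4 Proof of Theorem 1

Let $\theta^*$ minimize $F$ over $\Theta$.

**A restart that samples from $\theta^*$.** Suppose first that line 3 of Algorithm 1 draws from $\theta^*$. The coordinates of $z$ are independent with means $\theta^*_h$, so $\mathbb EF(z)=V_f$.

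Put $s_j=1-j/T$. By convexity of $\Theta$,

$$w^j=s_jz+(1-s_j)\bar\theta^j\quad\text{for some }\bar\theta^j\in\Theta.$$

Thus every iterate is a tuple of probability vectors, and $w^T\in\Theta$.

Let $\zeta_j=\|\hat g^j-\nabla F(w^j)\|_\infty$. Given $w^j$, each of the at most $Hb$ entries of $\hat g^j$ is an unbiased average of $n_0$ independent variables in $[0,1]$. Hoeffding's lemma gives

$$\mathbb E\zeta_j\le\sqrt{\frac{\log(2Hb)}{2n_0}}\le\frac{\varepsilon}{64H}.$$

The choice of $\theta^j$ and the bound $\|\theta^j-\theta^*\|_1\le2H$ imply

$$\langle\nabla F(w^j),\theta^j-\theta^*\rangle\le\varepsilon/32+2H\zeta_j.$$

Lemma 1 with $r=1/T$ now yields

$$F(w^{j+1})-F(w^j)\le\frac1T\Big[\langle\nabla F(w^j),\theta^*-z\rangle+\frac{\varepsilon}{32}+2H\zeta_j\Big]+\frac{H^2}{T^2}.$$

The point $\bar\theta^j$ depends on $z$, but it lies in $\Theta$. Since $m\ge4\delta$, Lemma 7 applies with $\mu=\theta^*$ and $s=s_j$. Sum over $j<T$ and use $\frac1T\sum_{j<T}s_j^{-1/2}\le2$:

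$$\mathbb EF(w^T)-V_f\le8\sqrt{\frac\delta m}+\frac{\varepsilon}{16}+\frac{H^2}{T}\le\frac\varepsilon4.$$

Since $F(w^T)\ge V_f$, Markov's inequality shows that the event $E=\{F(w^T)\le V_f+\varepsilon/2\}$ has probability at least $1/2$.

**A restart that samples from $P$.** The event $E$ depends on the $2m$ initial contexts and on independent internal randomness. The two laws of these inputs have KL divergence $2mD_{kl}(\theta^*\|P)\le2m\delta$. By Lemma 2, the probability $p$ of $E$ in the actual algorithm satisfies

$$\tfrac12\log(1/p)\le2m\delta+\log2,\qquad\text{so}\qquad p\ge\tfrac14e^{-4m\delta}.$$

The first claim follows because $m\delta\le4096\,\delta^2/\varepsilon^2+\delta$ and $\delta\le1+\delta^2/\varepsilon^2$.

**Selecting the output.** All restarts fail with probability at most $\beta/2$. By Hoeffding's inequality, line 10 needs $O(\varepsilon^{-2}\log(2I/\beta))$ samples per point, where $I$ is the number of restarts. If one restart succeeds and all estimates are accurate, then $F(\hat\theta)\le V_f+\varepsilon$ and $-\varepsilon/4\le\hat V-V_f\le3\varepsilon/4$. Counting the steps gives (4). □

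### B.5 Proof of Theorem 2

Let $F_\pi(\theta)=\mathbb E_\theta f_\pi$. This is linear in $\pi$, so $V$ is concave on $\mathrm{conv}(\Pi)$.

Run multiplicative weights on $\Pi$ for $J=\lceil\log(2|\Pi|)/\varepsilon^2\rceil$ rounds. In round $j$, apply Theorem 1 to the current mixture $\pi_j$. This gives $\theta^j\in\Theta$ with $F_{\pi_j}(\theta^j)\le V(\pi_j)+\varepsilon$. As payoffs, use sample averages that estimate $F_\pi(\theta^j)$ within $\varepsilon$ for every $\pi\in\Pi$. Choose the failure probabilities to sum to $\beta$.

Let $\hat\pi$ be the average of the $\pi_j$. For every mixture $\pi$,

$$V(\hat\pi)\ge\frac1J\sum_jV(\pi_j)\ge\frac1J\sum_jF_{\pi_j}(\theta^j)-\varepsilon\ge\frac1J\sum_jF_\pi(\theta^j)-4\varepsilon\ge V(\pi)-4\varepsilon.$$

The third inequality loses $\varepsilon$ for regret and $2\varepsilon$ for estimation. Replacing $\varepsilon$ by $\varepsilon/4$ proves the theorem. The argument applies to any finite family of functions into $[0,1]$, extended linearly to mixtures. □

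### B.6 Proof of Theorem 3

Take a graph from Lemma 4 and delete its isolated vertices. Give each remaining vertex a fair feature in $\{-1,1\}$. Then $1/2\le M/H\le d/2$. Greedy edge coloring partitions the edges into $K=2d$ matchings $E_1,\dots,E_K$, some possibly empty.

**Parameters.** Put

$$k=\lceil\sqrt M\rceil,\qquad A=\lceil16K/\eta\rceil,\qquad\varepsilon_0=\frac{\sqrt\eta}{Ad}.$$

Choose $\delta$ and $\varepsilon\le\varepsilon_0$ with $\delta/\varepsilon=Ak$. For large $M$, this is possible with either parameter fixed as in the theorem. The radius of each feature satisfies

$$\frac\delta H\le\frac{A\varepsilon d\,k}{2M}\le\frac12.$$

A bit with mean $v$ has KL divergence between $v^2/2$ and $v^2$ from a fair bit. Each ball is therefore an interval $[-t,t]$ of means, with $\delta/H\le t^2\le2\delta/H$. Define $\Lambda=t^2M/k$. Then

$$A\varepsilon/2\le\Lambda\le A\varepsilon d\le\sqrt\eta. \tag{11}$$

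**The reward.** With $\mathrm i=\sqrt{-1}$, set

$$f(x)=\frac12+\frac1{4K}\sum_{\ell=1}^K\mathrm{Im}\prod_{\{h,j\}\in E_\ell}\Big(1+\frac{\mathrm i\,x_hx_j}{k}\Big).$$

Each product has modulus at most $(1+k^{-2})^{M/2}\le\sqrt e<2$. So $f$ takes rational values in $[0,1]$ and is computable in polynomial time.

Edges in a matching use disjoint features. Under a product law with means $v_h$, we therefore obtain $F$ by replacing each $x_h$ with $v_h$.

Let $\Lambda_\ell=t^2|E_\ell|/k$. In the imaginary part of the $\ell$-th product, the terms involving three or more edges have total size at most $\sinh\Lambda_\ell-\Lambda_\ell\le\Lambda_\ell^3$. Since $\sum_\ell\Lambda_\ell=\Lambda$,

$$\Big|F(v)-\frac12-\frac1{4Kk}\sum_{\text{edges }\{h,j\}}v_hv_j\Big|\le\frac{\Lambda^3}{4K}.$$

The sum is multilinear, so its minimum over $[-t,t]^H$ is attained at a corner. If the maximum cut contains a fraction $q$ of the edges, this minimum is $t^2M(1-2q)$. Hence

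$$\Big|V_f-\frac12-\frac{\Lambda}{4K}(1-2q)\Big|\le\frac{\Lambda^3}{4K}.$$

**Evaluation.** By (11), an estimate of $V_f$ within $\varepsilon$ determines $q$ within

$$\frac{2K\varepsilon}{\Lambda}+\frac{\Lambda^2}{2}\le\frac{4K}{A}+\frac\eta2\le\frac{3\eta}{4}.$$

The remaining slack covers the computation of $t$ by bisection. Since $\delta^2/\varepsilon^2\le4A^2M$, an algorithm with the stated running time contradicts Lemma 4 whenever $c<c_0/(4A^2)$.

**Learning.** Give one action the deterministic reward $f(x)$ and another the constant reward $r$. Let $\Pi$ contain the two constant policies. The mixture that takes the first action with probability $p$ has value $r+p(V_f-r)$. An $\varepsilon$-optimal mixture must have $p>1/2$ if $V_f-r>2\varepsilon$, and $p<1/2$ if $V_f-r<-2\varepsilon$.

Run the learner for each $r\in\varepsilon\mathbb Z\cap[0,1]$, using majority votes to reduce the failure probability. The largest $r$ that gives $p>1/2$, or zero if there is none, is within $3\varepsilon$ of $V_f$. The evaluation bound then applies after dividing $c$ by $9$ and $\varepsilon_0$ by $3$. □

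### B.7 Proof of Theorem 4

We smooth each $f_\pi$, estimate the smoothed function from the records, and apply Theorem 2 to the estimates. Put

$$\gamma=\frac{\varepsilon^2}{1+\delta},\qquad L=\frac{1+\delta}{\varepsilon},\qquad D=\Big\lceil\frac{L+1}{\gamma}\Big\rceil.$$

**Smoothing.** Define $\tilde f_\pi(x)=F_\pi((1-\gamma)e_x+\gamma P)\in[0,1]$. Then $\mathbb E_\theta\tilde f_\pi=F_\pi((1-\gamma)\theta+\gamma P)$. For $\theta\in\Theta$, convexity of KL divergence gives

$$\sum_hD_{kl}(\theta_h\|(1-\gamma)\theta_h+\gamma P_h)\le\gamma\delta.$$

By Pinsker's inequality,

$$|\mathbb E_\theta\tilde f_\pi-\mathbb E_\theta f_\pi|\le\sqrt{\gamma\delta/2}\le\varepsilon. \tag{12}$$

**Estimation.** For each feature, choose an orthonormal basis of $L^2(P_h)$ that contains the constant $1$. Let $\chi_\alpha$ range over the products of these functions, and let $|\alpha|$ count the nonconstant factors. If $f_\pi=\sum_\alpha c_{\pi,\alpha}\chi_\alpha$, then

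$$\tilde f_\pi=\sum_\alpha(1-\gamma)^{|\alpha|}c_{\pi,\alpha}\chi_\alpha.$$

The part with $|\alpha|>D$ has $L^2(P)$ norm at most $(1-\gamma)^D\le e^{-L-1}$. At most $B=(Hb)^D$ terms remain. Because $\delta_c=0$,

$$c_{\pi,\alpha}=\mathbb E\Big[\frac{\pi(A|X)}{\pi_0(A|X)}\,R\,\chi_\alpha(X)\Big],$$

and the variable inside has second moment at most $\kappa^2$.

Median of means estimates all retained coefficients, for all $\pi\in\Pi$, within $e^{-L-1}/\sqrt B$ with probability $1-\beta/2$. It needs $O(\kappa^2Be^{2L}\log(2B|\Pi|/\beta))$ records, which is within the stated sample size.

Let $\hat f_\pi$ be the estimated truncated expansion of $\tilde f_\pi$, clipped to $[0,1]$. Clipping cannot increase the error, so

$$\|\hat f_\pi-\tilde f_\pi\|_{L^2(P)}\le2e^{-L-1}\le e^{-L}.$$

**Transfer to shifted laws.** The function $u=|\hat f_\pi-\tilde f_\pi|$ takes values in $[0,1]$. Hence $\mathbb E_Pe^{Lu}\le1+e^L\,\mathbb E_Pu\le2$. For every $\theta\in\Theta$, Lemma 2 gives

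$$\mathbb E_\theta u\le\frac{\delta+\log2}{L}\le\varepsilon.$$

Together with (12), this shows that replacing each $f_\pi$ by $\hat f_\pi$ changes the robust value of every mixture by at most $2\varepsilon$.

Run the algorithm of Theorem 2 on the functions $\hat f_\pi$ with failure probability $\beta/2$. Its output has true regret at most $5\varepsilon$. Each evaluation of $\hat f_\pi$, and the factor $\exp(C\delta^2/\varepsilon^2)$, are polynomial in $n$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. □
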